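\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\newcommand{\bd}{\boldsymbol}

\title{\bf The Price of Reducing to Hotelling's $T^2$ in Empirical Bayes Estimation on the Manifold of Symmetric Positive-Definite Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two groups of Log-Normal matrix-valued images can be compared by estimating a non-centrality parameter at each voxel. Yang, Doss and Vemuri (2020) do this by applying a Tweedie-type formula to Hotelling's $T^2$ statistics. We ask how far any such procedure can be improved under squared error loss. The voxels are independent, the non-centrality parameters are drawn from a prior $G$, and the covariance matrices and the directions of the differences are arbitrary unknown constants. Let $q\ge2$ be the dimension of the manifold and $n\ge q$ the residual degrees of freedom. For every non-degenerate $G$ with finite variance, we show that even the posterior mean given $T^2$ is beaten, uniformly in the nuisance parameters. For priors on a known bounded interval, the full improvement is attained without knowledge of $G$ as the number of voxels grows. The improvement is not bounded by any constant factor: if $q/n$ is bounded below and $\nu=n-q+1$ is large, there is a prior for which the risk can be divided by $\frac13\log\log\nu$. We also give two limits. The factor never exceeds $6^\nu$, and for fixed $q$ and a fixed non-degenerate prior of bounded support the largest uniform gain is $\{\kappa(G)+o(1)\}n^{-2}$, with an explicit $\kappa(G)>0$.
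\end{abstract}

\section{Introduction}\label{intro}

Diffusion tensor imaging records a symmetric positive-definite (SPD) matrix at every voxel of the brain \citep{basser}. A basic task is to measure, voxel by voxel, how much a patient group differs from a control group. Under the Log-Normal model \citep{schwartzman}, an $N\times N$ SPD matrix is represented by a normal vector of dimension $q=N(N+1)/2$. The natural measure of the difference is then the non-centrality parameter $\lambda$ of Hotelling's $T^2$ statistic. Since there are many voxels, the problem calls for empirical Bayes methods.

Tweedie's formula writes a posterior mean in terms of the marginal density of the observed statistic \citep{robbins,efron}. \citet{duhu} found such a formula for non-central $\chi^2$ statistics. \citet[Section~3.3]{ydv} carried it over to the $T^2$ statistics of SPD data by an iterated quantile transformation. The ideal that their procedure aims at is $E(\lambda\mid T^2)$, computed under the true prior. We call this the \emph{Tweedie oracle}. Classical estimators of a non-centrality parameter also take the test statistic as their data \citep{krs}. Recent work in other models has produced exact Tweedie formulas \citep{torres,zhao} and sharp bounds on the regret against an oracle \citep{pw,chenwu}. Progress of this kind can bring a procedure based on $T^2$ closer to the Tweedie oracle, but cannot take it further.

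It may seem that nothing can go further unless something is assumed about the covariance matrices, because $T^2$ is the maximal invariant under affine transformations. However, the general linear group is not amenable, so the Hunt--Stein theorem does not apply \citep{kiefer,bondar}. Stein used the smaller group of triangular matrices to improve on fully invariant procedures for covariance problems; see \citet{js} and \citet[Example~6.5]{eaton}. We borrow this device. For Hotelling's problem, the classical results concern tests and are favourable to $T^2$. It is minimax in the simplest case \citep{gks}, locally and asymptotically minimax \citep{gk}, and approximately minimax in large samples \citep{lps}; see also \citet{shalaevskii}. The role of amenability has been taken up again for e-values by \citet{perez}, and \citet[Appendix~E]{lindon} notes that a fully invariant e-variable in multivariate regression can fail to be growth-optimal. These works do not determine what the reduction to $T^2$ costs when $\lambda$ is to be estimated.

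In this paper we study that cost under squared error loss. The $\lambda$'s are drawn from a prior $G$, and all other parameters are fixed but arbitrary. We first show that the cost is positive whenever $q\ge2$ and $G$ is non-degenerate with finite variance. For priors on a known bounded interval, a data-driven estimator recovers all of it as the number of voxels grows. Our main example shows that the Tweedie oracle can be worse than the minimax estimator by an arbitrarily large factor when the dimension is proportional to the sample size. Our main lower bound gives the exact leading term of the cost as the sample size grows, with the dimension and a prior of bounded support held fixed. For finitely supported priors, we also obtain this leading term when the other parameters may depend on $\lambda$.

Section~\ref{prelim} sets out the model and the benchmarks. Section~\ref{theory} states the theorems, and Section~\ref{example} constructs the main example. Section~\ref{conc} discusses what remains open. All proofs are in the supplement.

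\section{Preliminaries}\label{prelim}

We describe the two-group model, define the risks to be compared, and introduce the statistics on which the improved estimators are based.

\subsection{The Two-Group Log-Normal Model}

For an $N\times N$ SPD matrix $X$, let $\widetilde X\in\mathbb R^q$ list the coordinates of $\log X$ in an orthonormal basis of the symmetric matrices. The notation $X\sim\mathrm{LN}(M,\Sigma)$ means $\widetilde X\sim N_q(\widetilde M,\Sigma)$. At one voxel we observe independent samples of sizes $n_1,n_2$ from $\mathrm{LN}(M^{(1)},\Sigma)$ and $\mathrm{LN}(M^{(2)},\Sigma)$. Throughout,
\[
n=n_1+n_2-2\ge q,\qquad \nu=n-q+1,\qquad m=n+1 .
\]
The results hold for normal vectors of any dimension $q$, whether or not it has the form $N(N+1)/2$.

Let $Z$ be the difference of the two sample means of the $\widetilde X$'s, divided by $(1/n_1+1/n_2)^{1/2}$. Let $S$ be the pooled matrix of sums of squares and products, and let $\bar Z$ be the pooled mean. These three statistics are independent and sufficient, and
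\[
Z\sim N_q(\mu,\Sigma),\qquad S\sim \mathrm{Wishart}_q(\Sigma,n),\qquad \lambda=\mu^T\Sigma^{-1}\mu .
\]
Write $\mu=\sqrt\lambda\,\Sigma^{1/2}u$, where $\Sigma^{1/2}$ is the lower Cholesky factor and $u$ is a unit vector. The nuisance parameter is $\vartheta=(\Sigma,u,E\bar Z)$. With $\tau=Z^TS^{-1}Z$, Hotelling's statistic is $T^2=n\tau$, and $\nu\tau/q$ has the non-central $F_{q,\nu}(\lambda)$ distribution.\footnote{We use the standard degrees of freedom and scaling of $\lambda$ \citep[Ch.~3]{muirhead}, which differ from those printed in \citet{ydv}. All that we use about their procedure is that it is a function of the $T^2$ statistics.}

\subsection{The Tweedie Oracle and the Minimax Risk}

Let $G$ be a distribution on $[0,\infty)$ with finite variance. For an estimator $\delta$ based on one voxel, put
\[
R(\delta;\lambda,\vartheta)=E_{\lambda,\vartheta}(\delta-\lambda)^2,\qquad
R(\delta;G,\vartheta)=\int R(\delta;\lambda,\vartheta)\,dG(\lambda).
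\]

\begin{definition}
The risk of the Tweedie oracle and the minimax risk are
\[
r(G)=E\var(\lambda\mid T^2),\qquad V(G)=\inf_\delta\sup_\vartheta R(\delta;G,\vartheta).
\]
For finitely supported $G$ we also define $V^*(G)=\inf_\delta\int\sup_\vartheta R(\delta;\lambda,\vartheta)\,dG(\lambda)$.
\end{definition}

The risk of the Tweedie oracle does not depend on $\vartheta$, so $V\le V^*\le r$. In $V^*$ the nuisance parameter may depend on $\lambda$. Thus $V^*$ is the best worst-case average risk of a voxelwise rule when the $\lambda$'s are constants with empirical distribution $G$.

Now take $p$ independent voxels, with $\lambda_1,\dots,\lambda_p$ iid from $G$ and arbitrary constants $\bd\vartheta=(\vartheta_1,\dots,\vartheta_p)$. The risk of an estimator based on all the data is
\[
R_p(\hat{\bd\lambda};G,\bd\vartheta)=p^{-1}\sum_{i=1}^pE(\hat\lambda_i-\lambda_i)^2 .
\]
The pairs $(\lambda_i,T_i^2)$ are iid. Hence, for every $p$ and $\bd\vartheta$,
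\begin{equation}\label{eq:floor}
R_p(\hat{\bd\lambda};G,\bd\vartheta)\ge r(G)\quad\text{if $\hat{\bd\lambda}$ is a function of $T_1^2,\dots,T_p^2$.}
\end{equation}
This covers the Tweedie-adjusted and moment estimators in \citet{ydv}, however the marginal density is estimated.

\subsection{Nested Hotelling Statistics}

Let $\tau_k$ be the statistic $\tau$ computed from the first $k$ coordinates, so that $\tau_q=\tau$. These are the statistics of the step-down procedure \citep{roy}. Let $L$ be the lower Cholesky factor of $S+ZZ^T$ and put $y=L^{-1}Z$. Then $y$ lies in the unit ball, and
\[
y_1^2+\dots+y_k^2=\frac{\tau_k}{1+\tau_k}.
\]
So $T^2$ keeps the length of $y$ and discards its direction. The law of $y$ depends only on $(\lambda,u)$. For a joint distribution $\Pi$ of $(\lambda,u)$, write $r_y(\Pi)=E_\Pi\var_\Pi(\lambda\mid y)$. The following is a standard consequence of the Hunt--Stein argument and the minimax theorem.

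\begin{proposition}\label{prop}
We have $V(G)=\max_\rho r_y(G\otimes\rho)$, where $\rho$ ranges over the distributions on the unit sphere. The infimum defining $V(G)$ may be restricted to bounded functions of $y$. If $G$ is finitely supported, then $V^*(G)\ge r_y(\Pi)$ for every $\Pi$ with $\lambda$-marginal $G$.
\end{proposition}

\section{Improving on the Tweedie Oracle}\label{theory}

We first treat $G$ as known, then remove that assumption, and finally study the size of the improvement.

\subsection{Estimation When $G$ is Known}

\begin{theorem}\label{thm1}
Let $n\ge q$ and let $G$ have finite variance. Then $V(G)<r(G)$ if and only if $q\ge2$ and $G$ is not a point mass. In that case there is a bounded function $\delta$ of $(\tau_{q-1},\tau_q)$ such that
\[
\sup_\vartheta R(\delta;G,\vartheta)<r(G).
\]
\end{theorem}

One extra statistic is therefore enough, namely $T^2$ with a single coordinate deleted. For SPD data the condition $q\ge2$ means $N\ge2$.

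\begin{remark}
The improvement persists if $(\Sigma,u)$ is random and independent of $\lambda$. This is the case when the two group means are drawn independently, given $\Sigma$, from the same conjugate prior of \citet{ydv}, since $\Sigma^{-1/2}\mu$ is then spherical normal and independent of $\Sigma$.
\end{remark}

\subsection{Estimation When $G$ is Unknown}

The next theorem shows that $V(G)$ is the limit of what empirical Bayes estimators can achieve.

\begin{theorem}\label{thm2}
Fix $n\ge q$.
\begin{enumerate}
\item[(i)] For every $p$, every $G$ with finite variance and every estimator $\hat{\bd\lambda}$, we have $\sup_{\bd\vartheta}R_p(\hat{\bd\lambda};G,\bd\vartheta)\ge V(G)$.
\item[(ii)] For each $K<\infty$ there are estimators $\hat{\bd\lambda}^{\rm EB}$, not depending on $G$, such that
\[
\sup_{G:\,G([0,K])=1}\ \sup_{\bd\vartheta}\big\{R_p(\hat{\bd\lambda}^{\rm EB};G,\bd\vartheta)-V(G)\big\}\to0\quad\text{as }p\to\infty .
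\]
\end{enumerate}
\end{theorem}

Let $q\ge2$ and let $G$ be non-degenerate on $[0,K]$. By \eqref{eq:floor} and Theorems~\ref{thm1} and~\ref{thm2}, for all large $p$ the estimator $\hat{\bd\lambda}^{\rm EB}$ has smaller risk than every estimator based on the $T^2$ statistics, at every $\bd\vartheta$. No similarity among $\Sigma_1,\dots,\Sigma_p$ is needed.

\subsection{The Size of the Improvement}

\begin{theorem}\label{thm3}
\begin{enumerate}
\item[(i)] For every $\gamma\in(0,1)$ there is a $\nu_0$ with the following property. Whenever $q\ge\gamma n$ and $\nu=n-q+1\ge\nu_0$, there is a non-degenerate, finitely supported $G$ such that
\[
V(G)\le\frac{3}{\log\log\nu}\,r(G).
\]
An explicit function of two nested Hotelling statistics satisfies this bound.
\item[(ii)] For all $n\ge q$ and all $G$ with finite variance, $V(G)\ge6^{-\nu}r(G)$.
\end{enumerate}
\end{theorem}

With $q$ and $G$ fixed, the gain is of second order in $1/n$, and we can find it exactly. The constant is defined in the limiting model
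\begin{equation}\label{eq:limit}
\lambda\sim G,\qquad x\mid\lambda,u\sim N_q(\sqrt\lambda\,u,I),\qquad t=|x|^2,\qquad \omega=x/|x| .
\end{equation}
Let $\varrho_l=I_{q/2-1+l}/I_{q/2-1}$ be a ratio of modified Bessel functions, with $\varrho_l(0)=0$ for $l\ge1$. For a bounded function $\alpha$, put
\[
\zeta_\alpha(\lambda,t)=\tfrac12\sqrt{\lambda t}\,\varrho_1(\sqrt{\lambda t})+\alpha(\lambda)\varrho_2(\sqrt{\lambda t}),
\qquad W_\alpha(t)=\cov\{\lambda,\zeta_\alpha(\lambda,t)\mid t\}.
\]

\begin{theorem}\label{thm4}
Fix $q\ge2$ and a non-degenerate $G$ with bounded support, and let $c_q=2(q^2-1)/\{3(q+2)\}$.
\begin{enumerate}
\item[(i)] With the minimum taken over constants $\alpha$,
\[
\lim_{n\to\infty}n^2\{r(G)-V(G)\}=\kappa(G):=c_q\min_\alpha EW_\alpha(t)^2>0 .
\]
\item[(ii)] If $G$ is finitely supported then, with the minimum taken over all functions $\alpha$ on its support,
\[
\lim_{n\to\infty}n^2\{r(G)-V^*(G)\}=\kappa^*(G):=c_q\min_\alpha EW_\alpha(t)^2>0 .
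\]
\end{enumerate}
\end{theorem}

Part (ii) shows that, for finitely supported priors and large $n$, an improvement of the same order survives when the nuisance parameters are chosen with knowledge of $\lambda$.

\begin{remark}
The proof identifies the leading correction to the Tweedie oracle. With $\alpha$ the minimizer, it is
\begin{equation}\label{eq:H}
m^{-1}H(y/|y|)\,W_\alpha(m|y|^2),\qquad H(\omega)=\sum_{j=1}^q(q+1-2j)\omega_j^2 .
\end{equation}
A further term of order $m^{-2}$ equalizes the risk over directions. The coefficients $q+1-2j$ are the ones in the triangular covariance estimator of \citet{js}.
\end{remark}

\section{An Example with an Unbounded Gain}\label{example}

We now construct the prior and the estimator of Theorem~\ref{thm3}(i). Put
\[
l=\lfloor\gamma\nu/2\rfloor,\qquad \beta=1+l/\nu,\qquad\beta'=1-l/q,
\]
\[
U=\frac{q}{\nu\tau_q},\qquad U'=\frac{q}{\nu\tau_{q-l}},\qquad Y=U'-U .
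\]
We say that the voxel is \emph{at level $a$} if $\lambda=q(a-1)$. The statistic $U$ is equivalent to $T^2$ and is typically close to $1/a$. The law of $(U,Y)$ depends on $\vartheta$ only through $\sigma=u_1^2+\dots+u_{q-l}^2$.

\subsection{The Prior}

Let $\Lambda=(\log\nu)^2$, $a_k=\Lambda^{9^k}$ and $b_k=a_k^3$. Let $M$ be the largest $k$ with $a_k\le\nu^{1/10}$, so that
\begin{equation}\label{eq:M}
M=\{1+o(1)\}\frac{\log\log\nu}{\log9}.
\end{equation}
For $k=1,\dots,M$ define
\[
v_k^\pm=\frac{1\pm\nu^{-2/5}}{b_k},\qquad \pi_k=P_{a_k}(U\le v_k^+),\qquad w_k=\pi_ke^{-\nu^{2/3}},\qquad\Delta_k=q(b_k-a_k).
\]
The prior $G$ gives the levels $a_k$ and $b_k$ masses proportional to $1/(w_k\Delta_k^2)$ and $1/\Delta_k^2$, respectively. With these masses, the rare level $b_k$ is hidden in the tail of the common level $a_k$ as long as only $T^2$ is seen. Each of the $M$ pairs then costs the Tweedie oracle at least about one unit of risk, before the masses are normalized.

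\subsection{The Estimator}

First find the $k$ for which $\Lambda/a_{k+1}<U\le\Lambda/a_k$, dropping the upper limit for $k=1$ and the lower limit for $k=M$. Report the $\lambda$ of level $b_k$ if
\begin{equation}\label{eq:rule}
U\le v_k^+\quad\text{and}\quad Y\notin \mathcal I_k:=\Big[\frac{\gamma}{8a_k},\ \frac\beta{\beta'}-\frac1{4a_k}\Big].
\end{equation}
Otherwise report the $\lambda$ of level $a_k$.

At level $a_k$, the statistic $Y$ falls in $\mathcal I_k$ with high probability for every $\sigma$, even when $T^2$ is extreme. At level $b_k$, it falls outside $\mathcal I_k$ with high probability unless
\[
\sigma\in\mathcal J_k:=\Big[\frac1{200a_k^4},\ \frac{48}{\gamma a_k^2}\Big].
\]
The intervals $\mathcal J_k$ are disjoint for large $\nu$. Any one nuisance parameter can therefore hide at most one rare level, and the estimator pays about one unit of risk in all. The use of many disjoint exceptional sets is in the spirit of the ping-pong proofs of non-amenability.

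\section{Discussion and Conclusions}\label{conc}

When $q\ge2$ and the nuisance parameters are arbitrary constants, the Tweedie oracle is not the right benchmark for any non-degenerate prior with finite variance. The right one is $V(G)$. For fixed dimension and a fixed prior of bounded support, the two differ by order $n^{-2}$. This supports the use of $T^2$ in large studies when nothing is assumed about the covariance matrices. No constant-factor guarantee holds over all dimensions and priors.

Theorem~\ref{thm3} leaves a wide gap between $\log\log\nu$ and $6^\nu$, and we have not determined the true growth of $\sup_Gr(G)/V(G)$. The prior in the example is extreme and $\nu_0$ is very large, so we make no claim of a large gain for $3\times3$ tensors. The example also uses the fact that $u$ does not depend on $\lambda$. We do not know whether $r/V^*$ is bounded.

\newpage
\setcounter{section}{0}
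\renewcommand{\thesection}{S\arabic{section}}
\begin{center}{\Large\bf Supplement}\end{center}

\noindent This supplement collects the distribution theory, derives Proposition~\ref{prop}, and proves Theorems~\ref{thm1}--\ref{thm4}.

\section{Preliminary}

We use three standard tools. The first is the minimax theorem of \citet{fan}. Suppose a real function $f(\Pi,\delta)$ is continuous and concave in $\Pi$ on a compact convex set, and convex in $\delta$ on a convex set. Then $\inf_\delta\max_\Pi f=\max_\Pi\inf_\delta f$.

The second is a tail bound, which follows from \citet[Lemma~8.1]{birge}. If $Q$ is a central or non-central $\chi^2$ variable, then
\begin{equation}\label{eq:conc}
P(|Q-EQ|>\epsilon EQ)\le2\exp(-\epsilon^2EQ/16),\qquad0<\epsilon\le1 .
\end{equation}

The third is a set of Bessel identities for $q\ge2$. Let $du$ be the uniform distribution on the unit sphere, and put
\[
A(z)=\int e^{\sqrt z\,u_1}du=\sum_{j\ge0}\frac{z^j}{4^jj!\,(q/2)_j}.
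\]
For a spherical harmonic $P$ of degree $l\ge1$ and a unit vector $\omega$,
\begin{equation}\label{eq:FH}
\int P(u)e^{su^T\omega}du=A(s^2)\varrho_l(s)P(\omega),\qquad\varrho_l(s)=\frac{(2s)^lA^{(l)}(s^2)}{A(s^2)} .
\end{equation}
The first of these is the Funk--Hecke formula. Also $0\le\varrho_l\le1$, and
\begin{equation}\label{eq:bessel}
\varrho_l(s)=1-\frac{l(l+q-2)}{2s}+O(s^{-2})\quad\text{as }s\to\infty .
\end{equation}

The next two lemmas are classical in substance. The first is an integral form of the likelihood ratio in \citet{gks}.

\begin{lemma}\label{lem:y}
Let $\eta=\sqrt\lambda\,u$. The density of $y$ on the unit ball is $f(y)\ell_\eta(y)$, where
\[
f(y)\propto(1-|y|^2)^{(\nu-2)/2},\qquad\ell_\eta(y)=e^{-\lambda/2}E\exp(\eta^TLy).
\]
In this expectation $L$ is lower triangular with independent entries, $L_{jj}\sim\chi_{m-j+1}$, and $L_{ij}\sim N(0,1)$ for $i>j$.
\end{lemma}

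\begin{proof}
Multiplying the data by a lower triangular matrix with positive diagonal leaves $y$ unchanged. So we may take $\Sigma=I$ and $\mu=\eta$. Let $B=S+ZZ^T=LL^T$. When $\eta=0$, the density of $(Z,B)$ is proportional to
\[
e^{-\operatorname{tr}B/2}\{(\det B)(1-|y|^2)\}^{(n-q-1)/2},
\]
and $dZ=(\det B)^{1/2}dy$. Thus $y$ has density $f$ and is independent of $B\sim\mathrm{Wishart}_q(I,m)$. Bartlett's decomposition gives the law of $L$. The likelihood ratio of $(Z,S)$ is $\exp(\eta^TLy-\lambda/2)$, and we take its conditional expectation given $y$.
\end{proof}

The average of $\ell_\eta$ over the sphere of radius $|y|$ is the likelihood ratio of $T^2$. It depends on $\eta$ only through $\lambda$, and we denote it by $\bar\ell_\lambda$. The Tweedie oracle is $\int\lambda\bar\ell_\lambda\,dG/\int\bar\ell_\lambda\,dG$.

\begin{lemma}\label{lem:nested}
Let $\Sigma=I$ and $1\le k\le q$, and let $Z_{(k)}$ consist of the first $k$ coordinates of $Z$. Given $Z$, we have $|Z_{(k)}|^2/\tau_k\sim\chi^2_{n-k+1}$, and $1/\tau_k-1/\tau_q$ is independent of $1/\tau_q$.
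\end{lemma}

\begin{proof}
Write $S=\Gamma^T\Gamma$, where $\Gamma$ is an $n\times q$ standard normal matrix, and condition on $Z$. Then
\[
1/\tau_k=\min\{|\Gamma w|^2:\ w^TZ=1,\ w_j=0\text{ for }j>k\}.
\]
Write $w=Z/|Z|^2+v$ with $v\perp Z$. The vector $\Gamma Z/|Z|^2$ is independent of the restriction of $\Gamma$ to $Z^\perp$, whose range has dimension $q-1$. Split this vector as $\xi_1+\xi_2$, with $\xi_1$ in that range and $\xi_2$ orthogonal to it. Then $|\Gamma w|^2=|\xi_2|^2+|\xi_1+\Gamma v|^2$.

It follows that $1/\tau_q=|\xi_2|^2\sim\chi^2_\nu/|Z|^2$, independently of $\xi_1$ and the restriction of $\Gamma$. The difference $1/\tau_k-1/\tau_q$ is a function of the latter two. The law of $\tau_k$ follows from the same argument in dimension $k$.
\end{proof}

\section{Derivation of the Minimax Risk}

The following is the fixed-point form of the Hunt--Stein argument; see \citet{bondar}.

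\begin{lemma}\label{lem:HS}
Let $\mathcal G$ be a finite family of priors with finite variance. Suppose an estimator satisfies $\sup_{\bd\vartheta}R_p(\,\cdot\,;G,\bd\vartheta)\le C_G<\infty$ for each $G\in\mathcal G$. Then some estimator that depends only on the vectors $y$ of the $p$ voxels satisfies the same bounds.
\end{lemma}

\begin{proof}
By sufficiency and convexity of the loss, we may use only the statistics $(Z_i,S_i,\bar Z_i)$. Their laws are all equivalent to Lebesgue measure on the sample space. Let $P_0$ be their marginal law under one $G\in\mathcal G$ and one $\bd\vartheta$. The set $\mathcal C$ of estimators satisfying all the bounds is non-empty, convex and bounded in $L^2(P_0)$. It is closed by Fatou's lemma, and hence weakly compact.

Consider the group of voxelwise affine maps whose linear parts are lower triangular with positive diagonal. It preserves each $\lambda_i$ and acts on $\bd\vartheta$ alone, so composition with a group element maps $\mathcal C$ affinely into itself. The graph of this map is convex and norm closed, hence weakly closed. Since $\mathcal C$ is compact, the map is weakly continuous.

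The group is solvable. Applying the Markov--Kakutani theorem along its derived series gives a common fixed point in $\mathcal C$. In the coordinates $(\bar Z,L,y)$ at each voxel, the sample space is the product of the group and $p$ unit balls, and the action is left translation on the first factor. By Fubini's theorem, the fixed point agrees almost everywhere with a function of the $y$'s.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Lemma~\ref{lem:HS} with $p=1$ and $\mathcal G=\{G\}$ gives $V(G)\ge r_y(G\otimes\rho)$ for every $\rho$. Taking $\mathcal G$ to be the point masses at the atoms of $G$ gives the bound for $V^*$.

For a bounded function $\delta$ of $y$, the risk $R(\delta;G,u)$ is continuous in $u$ by dominated convergence. Fan's theorem gives
\begin{equation}\label{eq:fan}
\inf_{\delta\text{ bounded}}\max_uR(\delta;G,u)=\max_\rho\inf_{\delta\text{ bounded}}\int R(\delta;G,u)\,d\rho(u).
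\end{equation}
The inner infimum on the right equals $r_y(G\otimes\rho)$, by truncation of the posterior mean. The left side is at least $V(G)$.
\end{proof}

\section{Proofs of the Theorems}

We write $\mu_k=\int\lambda^ke^{-\lambda/2}dG/\int e^{-\lambda/2}dG$. If $G$ is non-degenerate, then
\begin{equation}\label{eq:cheb}
\mu_{k+1}-\mu_1\mu_k>0\quad\text{for every real }k>0,
\end{equation}
because this is the covariance of two strictly increasing functions of $\lambda$.

\subsection{Proof of Theorem~\ref{thm1}}

If $G$ is a point mass, both risks are zero. If $q=1$, take $\rho$ uniform on $\{\pm1\}$. The sign of $y$ is then independent of $(\lambda,|y|)$, so $V(G)=r(G)$.

Now let $q\ge2$ and let $G$ be non-degenerate. Identity \eqref{eq:fan} also holds with $\delta$ restricted to bounded functions of $(y_q^2,|y|^2)$, a pair equivalent to $(\tau_{q-1},\tau_q)$. So it suffices to show that there is no $\rho$ for which $d(y)=E_{G\otimes\rho}(\lambda\mid y_q^2,|y|^2)$ is almost surely a function of $|y|$. Suppose there is one.

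Let $w=OL^Tu$, where $u\sim\rho$, $L$ is as in Lemma~\ref{lem:y}, and $O$ is uniform on the group $O(q-1)\times\{\pm1\}$, all independent. By Lemma~\ref{lem:y},
\[
d(y)=\frac{\int\lambda e^{-\lambda/2}E\exp(\sqrt\lambda\,w^Ty)\,dG}{\int e^{-\lambda/2}E\exp(\sqrt\lambda\,w^Ty)\,dG}.
\]
Given $u$, we have $|w|^2=u^TLL^Tu\sim\chi^2_m$. Also $\sqrt\lambda|w||y|\le\lambda/4+|w|^2|y|^2$. Hence the numerator and denominator are convergent power series near $y=0$. Their ratio is radial, so it is a power series in $|y|^2$, with constant term $\mu_1$. As $w$ is symmetric,
\[
\sum_{k\ge0}\{\mu_{k+1}-d(y)\mu_k\}\frac{E(w^Ty)^{2k}}{(2k)!}=0 .
\]
Compare the terms of degree two, then those of degree four, and use \eqref{eq:cheb}. We find that $E(w^Ty)^2$ is a multiple of $|y|^2$ and that $E(w^Ty)^4$ is a multiple of $|y|^4$. So the second and fourth moments of $w$ are those of a spherical vector whose squared length is $\chi^2_m$. In particular,
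\begin{equation}\label{eq:sph}
\cov(|w|^2,w_q^2)=\frac{2m}q,\qquad Ew_q^4=\frac{3m(m+2)}{q(q+2)} .
\end{equation}

On the other hand, the columns of $L$ are independent. Given $u$, the variable $w_q^2=u_q^2L_{qq}^2\sim u_q^2\chi^2_{\nu+1}$ is therefore independent of $|w|^2-w_q^2$. Since $E(|w|^2\mid u)=m$ is constant,
\[
\cov(|w|^2,w_q^2)=E\var(w_q^2\mid u)=2(\nu+1)Eu_q^4=\frac{2}{\nu+3}Ew_q^4 .
\]
With \eqref{eq:sph}, this gives $(q+2)(\nu+3)=3(m+2)$. Substituting $m=\nu+q$ yields $\nu(q-1)=0$, a contradiction.\qed

\subsection{Proof of Theorem~\ref{thm2}}

(i) We may assume that the supremum is finite and, by Lemma~\ref{lem:HS}, that the estimator depends only on the $y$'s. Draw $u_1,\dots,u_p$ independently from a maximizing $\rho$ in Proposition~\ref{prop}. The voxels are then iid, so the average risk is at least $r_y(G\otimes\rho)=V(G)$.

(ii) The set $\mathcal G_K$ of priors on $[0,K]$ is compact in the Wasserstein metric. At fixed $u$, the total variation distance between the laws of $y$ under $\lambda$ and $\lambda'$ is at most $|\sqrt\lambda-\sqrt{\lambda'}|$. So for any function $\delta$ of $y$ with values in $[0,K]$,
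\[
|R(\delta;\lambda,u)-R(\delta;\lambda',u)|\le2K|\lambda-\lambda'|+K^2|\sqrt\lambda-\sqrt{\lambda'}| .
\]
Hence all the maps $G\mapsto R(\delta;G,u)$, and also $V$, share one bounded modulus of continuity $\Omega$ on $\mathcal G_K$.

Let $F_G$ be the marginal distribution function of $|y|$. The map $G\mapsto F_G$ is continuous in the supremum norm. It is also injective. Indeed, the coefficients of $\int\bar\ell_\lambda\,dG$, as a power series in $|y|^2$, are fixed positive multiples of $\int\lambda^ke^{-\lambda/2}dG$, and these moments determine $G$. By compactness the inverse map is uniformly continuous.

Take a finite $1/p$-net of $\mathcal G_K$. For each $G'$ in the net, choose a function $\delta_{G'}$ of $y$, with values in $[0,K]$, whose maximum risk under $G'$ is at most $V(G')+1/p$. Let $\hat G_i$ be the member of the net for which $F_{G'}$ is closest in supremum norm to the empirical distribution function of $|y|$ over the voxels other than $i$. Define $\hat\lambda_i^{\rm EB}$ by applying $\delta_{\hat G_i}$ at voxel $i$.

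By the Dvoretzky--Kiefer--Wolfowitz inequality and the preceding paragraph, $\operatorname{dist}(\hat G_i,G)\to0$ in probability, uniformly in $i$, $G$ and $\bd\vartheta$. Since $\hat G_i$ is independent of voxel $i$,
\[
E(\hat\lambda_i^{\rm EB}-\lambda_i)^2\le V(G)+1/p+2E\,\Omega\{\operatorname{dist}(\hat G_i,G)\}=V(G)+o(1)
\]
uniformly. Together with (i), this proves (ii).\qed

\subsection{Proof of Theorem~\ref{thm3}(i)}

We use the notation of Section~\ref{example}. All inequalities are asserted for $\nu\ge\nu_0(\gamma)$, uniformly in $q\ge\gamma n$, $k\le M$ and $\vartheta$. Note that
\[
q\ge\gamma\nu,\qquad 1+\gamma/3\le\beta\le3/2,\qquad1/2\le\beta'\le1,\qquad\Lambda^9\le a_k\le\nu^{1/10}.
\]
We leave the prior masses unnormalized, which does not affect ratios of risks.

By invariance, take $\Sigma=I$. Let $D=|Z|^2/q$ and $D'=|Z_{(q-l)}|^2/q$. Then $qD$ and $qD'$ are non-central $\chi^2$ variables, and at level $a$ we have $ED=a$ and $ED'=\beta'+\sigma(a-1)$. By Lemma~\ref{lem:nested},
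\[
U=C/D,\qquad U'=\beta C'/D',
\]
where, given $Z$, we have $C\sim\chi^2_\nu/\nu$ and $C'\sim\chi^2_{\nu+l}/(\nu+l)$, and $Y$ is independent of $U$. The density $g$ of $C$ is at most $\nu/2$ and is increasing on $(0,1/2]$. For $0<z\le1$,
\begin{equation}\label{eq:gam}
(ze^{-z})^{\nu/2}\le P(C\le z)\le(ez)^{\nu/2}.
\end{equation}
Fix $k$ and drop it from $a_k,b_k,v_k^\pm,\pi_k,w_k$.

\medskip\noindent\emph{Step 1: the risk of the Tweedie oracle.}
By \eqref{eq:conc} and \eqref{eq:gam},
\begin{equation}\label{eq:pi}
\pi\ge P_a(D\ge a/2)\,P\{C\le1/(2a^2)\}\ge(2a)^{-\nu},\qquad P_a(D>2a)\le2e^{-\gamma\nu a/16}\le e^{-\nu}\pi .
\end{equation}
The density of $U$ at level $a$ is $f_a(v)=E_a\{Dg(Dv)\}$. Let $v\in[v^-,v^+]$. If $D\le2a$, then $Dv^+\le1/2$, and so
\[
P(U\le v^+\mid Z)\le Dv^+g(Dv^+)\le v^+(v^+/v^-)^{\nu/2}Dg(Dv).
\]
Take expectations over $\{D\le2a\}$ and use \eqref{eq:pi}. This gives $\pi/2\le(2/b)\exp(2\nu^{3/5})f_a(v)$. We also have $f_b(v)\le\nu b/2$. Therefore
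\[
f_a(v)\ge\nu w f_b(v)\quad\text{on }[v^-,v^+].
\]
Applying \eqref{eq:conc} to $C$ and $D$ with $\epsilon=\nu^{-2/5}/3$ gives
\begin{equation}\label{eq:window}
P_b(U\notin[v^-,v^+])\le1/\nu .
\end{equation}
Telling the oracle which pair contains the true level can only reduce its risk. Hence
\begin{equation}\label{eq:oracle}
r(G)\ge\sum_{k=1}^M\int\frac{(f_{a_k}/w_k)f_{b_k}}{f_{a_k}/w_k+f_{b_k}}\,dv\ge M\,\frac{\nu}{\nu+1}\Big(1-\frac1\nu\Big).
\end{equation}

\medskip\noindent\emph{Step 2: choosing the wrong pair.}
At either level $a$ or $b$,
\begin{align*}
P(U>\Lambda/a)&\le P(D<a/2)+P(C>\Lambda/2)\le2e^{-\gamma\nu a/64}+2^{\nu/2}e^{-\nu\Lambda/8}\le a^{-2\nu},\\
P(U\le\Lambda/a^9)&\le P(D>2b)+P(C\le2\Lambda/a^6)\le2e^{-\gamma\nu b/16}+(2e\Lambda/a^6)^{\nu/2}\le a^{-2\nu}.
\end{align*}
Here we used that $D$ is stochastically increasing in the level, that $Ee^{\nu C/4}=2^{\nu/2}$, and that $\Lambda/\log a\to\infty$. By \eqref{eq:pi}, $(3a)^{-\nu}\le w\le1$. So the wrong pair is chosen with probability at most $e^{-\nu}w$. The loss never exceeds $(qb_M)^2\le\nu\Delta_k^2$. These errors thus contribute at most $2M\nu e^{-\nu}$ to the risk.

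\medskip\noindent\emph{Step 3: reporting $b$ at level $a$.}
Let $\epsilon=1/(100a)$, so that $\epsilon^2\nu\ge10^{-4}\nu^{4/5}$. Let $\mathcal E=\{D\le2a,\ D'\ge\beta'(1-\epsilon)\}$. Suppose that $\mathcal E$ holds and that $C,C'\in[1-\epsilon,1+\epsilon]$. Since $D'\le D$,
\[
Y\ge\frac{\beta(1-\epsilon)-(1+\epsilon)}{D}\ge\frac\gamma{8a},\qquad
Y\le\frac\beta{\beta'}\,\frac{1+\epsilon}{1-\epsilon}-\frac{1-\epsilon}{2a}\le\frac\beta{\beta'}-\frac1{4a}.
\]
By \eqref{eq:conc}, it follows that $P(Y\notin\mathcal I_k\mid Z)\le e^{-\nu^{3/4}}$ on $\mathcal E$. Since $U$ and $Y$ are independent given $Z$,
\[
P_a(U\le v^+,\ Y\notin\mathcal I_k,\ \mathcal E)\le\pi e^{-\nu^{3/4}} .
\]
Next, $D'$ and $D-D'$ are independent, so $P_a(U\le v^+\mid D')$ is increasing in $D'$. Chebyshev's association inequality and \eqref{eq:conc} give
\[
P_a\{U\le v^+,\ D'<\beta'(1-\epsilon)\}\le\pi P_a\{D'<\beta'(1-\epsilon)\}\le\pi e^{-\nu^{3/4}} .
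\]
Adding the bound \eqref{eq:pi} for $\{D>2a\}$, we see that \eqref{eq:rule} has probability at most $3\pi e^{-\nu^{3/4}}$ at level $a$. These errors contribute at most $3M\exp(\nu^{2/3}-\nu^{3/4})$.

\medskip\noindent\emph{Step 4: reporting $a$ at level $b$.}
With probability at least $1-1/\nu$, each of $C,C',D,D'$ is within a factor $1\pm\epsilon$ of its mean. Work on this event. If $\sigma>48/(\gamma a^2)$, then
\[
Y\le U'\le\frac{3}{\sigma(b-1)}<\frac\gamma{8a}.
\]
If $\sigma<1/(200a^4)$, then $ED'\le\beta'+\epsilon/2\le\beta'(1+\epsilon)$, and so
\[
Y\ge\frac\beta{\beta'}\,\frac{1-\epsilon}{(1+\epsilon)^2}-\frac2b\ge\frac\beta{\beta'}-9\epsilon-\frac2{a^3}>\frac\beta{\beta'}-\frac1{4a}.
\]
In view of \eqref{eq:window}, the error probability is at most $2/\nu$ unless $\sigma\in\mathcal J_k$. Since $a_{k+1}^2=a_k^{18}$, the intervals $\mathcal J_k$ are disjoint. So these errors contribute at most $1+2M/\nu$.

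\medskip
Steps 2--4 show that the risk of the estimator is at most $1+o(1)$, uniformly in $\vartheta$. By \eqref{eq:oracle}, it is smaller than $r(G)$ by a factor of at least $M\{1-o(1)\}$. The result follows from \eqref{eq:M}, because $\log9<3$.\qed

\subsection{Proof of Theorem~\ref{thm3}(ii)}

Let $u=\pm(0,\dots,0,1)$ with equal probabilities, and let $\xi\sim N(0,1)$. By Lemma~\ref{lem:y}, the likelihood ratio of $y$ given $\lambda$ is
\[
e^{-\lambda(1-|y|^2+y_q^2)/2}E\cosh(\sqrt\lambda\,y_q\chi_{\nu+1})=e^{-\lambda(1-|y|^2)/2}\psi(\sqrt\lambda\,y_q),
\qquad\psi(z)=\frac{E|z+\xi|^\nu}{E|\xi|^\nu}.
\]
Given $(\lambda,|y|)$, the direction $\omega=y/|y|$ therefore has density $\psi(s\omega_q)/\int\psi(s\omega_q)\,d\omega$ with respect to the uniform distribution, where $s=\sqrt\lambda|y|$. Put
\[
B(\omega)=\frac{|\omega_q|^\nu}{\int|\omega_q|^\nu d\omega},\qquad z^\nu=\frac{s^\nu\int|\omega_q|^\nu d\omega}{E|\xi|^\nu}.
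\]
Convexity gives $\psi(s\omega_q)\ge\max(1,z^\nu B)$. Minkowski's inequality gives $\int\psi(s\omega_q)\,d\omega\le(1+z)^\nu$. So the conditional density is at least $2^{-\nu}\min(1,B)$, whatever $\lambda$ and $|y|$ are.

For each fixed $\omega$, an estimator $\delta(|y|\omega)$ is a function of $T^2$ and has risk at least $r(G)$. Proposition~\ref{prop} and the Cauchy--Schwarz inequality now give
\[
V(G)\ge2^{-\nu}r(G)\int\frac B{1+B}\,d\omega\ge\frac{2^{-\nu}r(G)}{1+\int B^2d\omega}.
\]
Since $\xi$ is distributed as the product of independent variables $\chi_q$ and $\omega_q$, we have $\int B^2d\omega\le E|\xi|^{2\nu}/(E|\xi|^\nu)^2$. This ratio equals $\pi/2$ at $\nu=1$ and $3$ at $\nu=2$. Raising $\nu$ by two multiplies it by $(2\nu+1)(2\nu+3)/(\nu+1)^2<4$. It is therefore at most $2^\nu$, and $2^\nu(1+2^\nu)\le6^\nu$.\qed

\subsection{Proof of Theorem~\ref{thm4}}

We prove both parts together. In case (i), let $\mathcal P$ be the set of laws $G\otimes\rho$, and call the constant functions admissible. In case (ii), let $\mathcal P$ be the set of all laws of $(\lambda,u)$ with marginal $G$, and call all functions on the support of $G$ admissible. In either case write $V$ for the minimax risk and $\kappa$ for the asserted limit. The set $\mathcal P$ is convex and weakly compact. The worst-case risk of a function of $y$ is the supremum of its average risk over $\Pi\in\mathcal P$.

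The function $H$ in \eqref{eq:H} is a spherical harmonic of degree two, and
\[
\int H^2du=\frac{2\sum_j(q+1-2j)^2}{q(q+2)}=c_q .
\]
Let $G$ be supported in $[0,K]$. Put $x=\sqrt m\,y$, $t=|x|^2$, $\omega=x/|x|$ and $s=\sqrt{\lambda t}$. The symbol $O_*(m^{-k})$ denotes a term bounded by $Cm^{-k}e^{C|x|}$ for $|x|<\sqrt m$ and $\lambda\le K$, with $C$ independent of $m$. Expectations in the limiting model \eqref{eq:limit} are written $E^\infty$. Let $h(t)=\int e^{-\lambda/2}A(\lambda t)\,dG$ and $d(t)=E^\infty(\lambda\mid t)$.

\medskip\noindent\emph{Step 1: expansions.}
Write $\eta^TLy=\eta^Tx+\xi$, where $\xi=\eta^T(L-\sqrt mI)x/\sqrt m$. The entries of $L-\sqrt mI$ have exponential moments of every order, bounded uniformly in $m$. Moreover
\[
EL_{jj}/\sqrt m=1-\frac{2j-1}{4m}+O(m^{-2}),\qquad\var L_{jj}=\tfrac12+O(m^{-1}).
\]
Since $|e^\xi-1-\xi-\xi^2/2|\le|\xi|^3e^{|\xi|}$, Lemma~\ref{lem:y} gives
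\begin{align}
\ell_\eta&=e^{\eta^Tx-\lambda/2}\{1+Q(\eta,x)/m\}+O_*(m^{-3/2}),\label{eq:exp}\\
Q(\eta,x)&=\sum_j\Big\{-\frac{2j-1}4\eta_jx_j+\frac14\eta_j^2x_j^2+\frac12x_j^2\sum_{i>j}\eta_i^2\Big\}.\nonumber
\end{align}
By Jensen's inequality, also $\ell_\eta\ge C^{-1}e^{-C|x|}$.

To average \eqref{eq:exp} over uniform $u$, replace each factor $\eta_j$ by $\partial/\partial x_j$ acting on $g(t)=A(\lambda t)$. Since $\partial_jg=2x_jg'$ and $\partial_j^2g=2g'+4x_j^2g''$,
\[
\int Q(\eta,x)e^{\eta^Tx}du=\sum_j\big\{-(j-\tfrac12)+\tfrac12+(q-j)\big\}x_j^2g'+t^2g''=H(\omega)\,tg'+t^2g'' .
\]
A further average over $\omega$ gives the expansion of $\bar\ell_\lambda$ and removes the term in $H$. Together with \eqref{eq:FH}, this shows that for admissible $\alpha$,
\begin{equation}\label{eq:nonrad}
\int\ell_\eta\Big\{1+\frac{\alpha(\lambda)H(u)}m\Big\}du-\bar\ell_\lambda=\frac{H(\omega)}m\,e^{-\lambda/2}A(s^2)\zeta_\alpha(\lambda,t)+O_*(m^{-3/2}).
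\end{equation}
It also shows that the Tweedie oracle satisfies $d_m(t)=d(t)+d^{(1)}(t)/m+O_*(m^{-3/2})$, for a function $d^{(1)}=O_*(1)$ that does not depend on $m$.

Let $\Pi_{m,\alpha}=G(d\lambda)\{1+\alpha(\lambda)H(u)/m\}du$, which lies in $\mathcal P$ for large $m$. Since $\int(\lambda-d_m)\bar\ell_\lambda\,dG=0$, equation \eqref{eq:nonrad} gives
\begin{equation}\label{eq:N}
N_{m,\alpha}(x):=\int(\lambda-d_m)\ell_\eta\,d\Pi_{m,\alpha}=\frac{h(t)H(\omega)W_\alpha(t)}m+O_*(m^{-3/2}).
\end{equation}

Finally, the density $f_m(x)\propto(1-t/m)_+^{(m-q-2)/2}$ of $x$ under $\lambda=0$ is at most $Ce^{-t/4}$ for large $m$. Let $\phi$ be the standard normal density on $\mathbb R^q$. Taylor expansion on $|x|\le m^{1/10}$ shows that there is a polynomial $P_1$ with
\begin{equation}\label{eq:null}
\int\big|f_m-\phi\,\{1+P_1(t)/m\}\big|e^{C|x|}dx=o(1/m)\quad\text{for every }C .
\end{equation}

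\medskip\noindent\emph{Step 2: no estimator gains more than $\kappa/n^2$ to leading order.}
From now on $\alpha$ is an admissible minimizer of $E^\infty W_\alpha^2$. It exists because this is a finite-dimensional least squares problem. Under $\Pi_{m,\alpha}$ we still have $E(\lambda\mid T^2)=d_m$. By Proposition~\ref{prop}, \eqref{eq:N} and dominated convergence,
\[
r(G)-V\le r(G)-r_y(\Pi_{m,\alpha})=\int\frac{N_{m,\alpha}^2}{\int\ell_\eta\,d\Pi_{m,\alpha}}f_m\,dx=\frac{\kappa+o(1)}{m^2}.
\]

\medskip\noindent\emph{Step 3: a matching estimator.}
Let $\varphi(x)=H(\omega)W_\alpha(t)$, which is bounded by $C(1+|x|)$. For a bounded measurable $\psi$, consider
\[
\delta=d_m(t)+\varphi(x)/m+\psi(x)/m^2 .
\]
By \eqref{eq:exp}, \eqref{eq:null}, the expansion of $d_m$ and \eqref{eq:FH}, uniformly in $\eta$,
\[
E_\eta\{(\lambda-d_m)\varphi\}=b(\lambda)H(u)+c(\eta)/m+o(1/m).
\]
Here $c$ is continuous and $b(\lambda)=E^\infty\{(\lambda-d)W_\alpha(t)\varrho_2(s)\mid\lambda\}$.

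The normal equations for $\alpha$ say that $\int\alpha'b\,dG=0$ for every admissible $\alpha'$. This has two consequences. First, $\int b(\lambda)H(u)\,d\Pi=0$ for every $\Pi\in\mathcal P$. Second, $E^\infty W_\alpha W_0=E^\infty W_\alpha^2$. From the second and \eqref{eq:N},
\[
\iint c\,du\,dG=\lim_{m\to\infty}m\int\varphi N_{m,0}f_m\,dx=c_qE^\infty W_\alpha W_0=\kappa .
\]
So the continuous function $k(\eta)=E_\eta^\infty\varphi^2-2c(\eta)$ satisfies $\iint k\,du\,dG=-\kappa$.

Expanding the square shows that, uniformly in $\Pi\in\mathcal P$,
\[
E_\Pi(\delta-\lambda)^2-r(G)=\frac{J(\Pi,\psi)+o(1)}{m^2},\qquad J(\Pi,\psi)=\int k\,d\Pi-2E^\infty_\Pi\{(\lambda-d)\psi\}.
\]
The function $J$ is continuous and affine in $\Pi$, and affine in $\psi$. Its infimum over $\psi$ is $-\infty$ unless
\begin{equation}\label{eq:blind}
E^\infty_\Pi(\lambda\mid x)=d(t)\quad\text{almost surely}.
\end{equation}
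Step 4 shows that \eqref{eq:blind} forces $u$ to be uniform given $\lambda$, for $\lambda>0$. At $\lambda=0$ the value of $k$ does not depend on $u$. Fan's theorem therefore gives $\inf_\psi\max_\Pi J=-\kappa$. Hence $\liminf m^2\{r(G)-V\}\ge\kappa$, which matches Step 2.

\medskip\noindent\emph{Step 4: condition \eqref{eq:blind} forces uniform directions.}
Let $P$ be a spherical harmonic of degree $l\ge1$, and put $\theta(\lambda)=E_\Pi\{P(u)\mid\lambda\}$. It suffices to show that $\theta(\lambda)=0$ for $\lambda>0$. By \eqref{eq:FH}, \eqref{eq:blind} and continuity in $t$,
\begin{equation}\label{eq:covzero}
0=E_\Pi^\infty\{(\lambda-d)P(\omega)\mid t\}=\cov\{\lambda,\theta(\lambda)\varrho_l(\sqrt{\lambda t})\mid t\}\quad\text{for all }t>0 .
\end{equation}

In case (i), $\theta$ is constant. Divide \eqref{eq:covzero} by $t^{l/2}$ and let $t\to0$. This gives $\theta(\mu_{l/2+1}-\mu_1\mu_{l/2})=0$, so $\theta=0$ by \eqref{eq:cheb}.

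In case (ii), let $\lambda_{(1)}>\lambda_{(2)}>\cdots$ be the atoms and $p_j(t)$ their posterior probabilities. As $t\to\infty$, we have $p_{j+1}/p_j=O(e^{-\epsilon\sqrt t})$ for some $\epsilon>0$. For any values $z_j(t)$ attached to the atoms,
\[
\cov(\lambda,z\mid t)=\sum_{i<j}p_ip_j(\lambda_{(i)}-\lambda_{(j)})(z_i-z_j).
\]
Dividing by $p_1p_2$ proves the following fact.
\begin{quote}
$(*)$ If this covariance vanishes for all $t$ and the $z_j$ grow at most polynomially, then $z_1-z_2$ tends to zero faster than any power of $1/t$.
\end{quote}
Apply $(*)$ to $z_j=\theta_j\varrho_l(\sqrt{\lambda_{(j)}t})$, where $\theta_j=\theta(\lambda_{(j)})$, setting $\theta_j=0$ if $\lambda_{(j)}=0$. If $\lambda_{(2)}=0$, we get $\theta_1=0$ at once. Otherwise \eqref{eq:bessel} gives $\theta_1=\theta_2$ and $\theta_1/\sqrt{\lambda_{(1)}}=\theta_2/\sqrt{\lambda_{(2)}}$, so $\theta_1=\theta_2=0$.

Suppose $j\ge3$ is the first index with $\theta_j\ne0$. Then \eqref{eq:covzero} reads $\sum_{i\ge j}p_i(\lambda_{(i)}-d)z_i=0$. Divide by $p_j$ and let $t\to\infty$. This gives $(\lambda_{(j)}-\lambda_{(1)})\theta_j=0$, a contradiction.

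\medskip\noindent\emph{Step 5: $\kappa>0$.}
Suppose that $\kappa=0$, so that $W_\alpha$ vanishes identically. In case (ii), \eqref{eq:bessel} gives $\zeta_\alpha(\lambda_{(j)},t)=\frac12\sqrt{\lambda_{(j)}t}+O(1)$, which contradicts $(*)$. In case (i), \eqref{eq:FH} gives
\[
0=\frac{h(t)W_\alpha(t)}t=\int\{\lambda-d(t)\}\lambda\,(A'+4\alpha A'')(\lambda t)\,e^{-\lambda/2}dG .
\]
At $t=0$, this and \eqref{eq:cheb} force $A'(0)+4\alpha A''(0)=0$, that is, $\alpha=-(q/2+1)$. The derivative at $t=0$ then gives $(\mu_3-\mu_1\mu_2)\{A''(0)+4\alpha A'''(0)\}=0$, that is, $\alpha=-(q/2+2)$. This contradiction completes the proof.\qed

\end{document}
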